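\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Y{\mathcal{Y}}
\def\LFM{\mathcal{L}_{\mathrm{FM}}}

\title{An Elementary Proof of Posterior Consistency\\ for Conditional Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the consistency theorem of Zhai, Jeong and Ro\v{c}kov\'a. It states that a block-triangular flow, learned by a ReLU multilayer perceptron, recovers the Bayesian posterior in 2-Wasserstein distance, almost surely and uniformly in the observation.
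The original proof imports a convergence rate for deep networks and an error bound for flow matching.
We replace the first by an explicit approximant and a dimension count, and the second by two applications of Gr\"onwall's inequality.
The weights remain unbounded, and the Sobolev assumption is not needed.
The sampling map itself converges uniformly, so consistency of credible sets and ranks follows at once.
We also correct the constant in an intermediate bound of the original paper.
\end{abstract}

\section{INTRODUCTION}

Simulation-based inference learns a posterior from simulated pairs of data and parameters.
\citet{zhai2025}, hereafter ZJR, do this by flow matching \citep{lipman2023,liu2023} with a block-triangular velocity field on the joint space.
Their main theoretical result, Theorem~2, has two assertions.
The flow matching loss of a ReLU perceptron tends to zero almost surely, and the learned posterior converges in $W_2$ uniformly over observations.

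The only proof we know is that of ZJR, and most of its work is done in the results it cites.
The first assertion comes from Theorem~1 of \citet{farrell2021}.
That theorem combines a localized empirical process analysis, the approximation theory of \citet{yarotsky2017}, and the pseudo-dimension bound of \citet{bartlett2019}, which in turn uses a theorem of \citet{warren1968}.
The second assertion starts from the bound of \citet{benton2024} for joint laws and transfers it to conditional laws.

This note proves both assertions without any of these results.
Beyond calculus, linear algebra and basic measure theory, it uses Gr\"onwall's inequality, the Borel--Cantelli lemma and the strong law of large numbers.
Two observations make this possible.
Consistency needs only that the networks produce $e^{o(N)}$ patterns on a sample, and so crude a count has a one-paragraph proof.
Also, a posterior draw can be compared directly with one true trajectory, so the learned joint law never has to be studied.
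Table~\ref{tab:comparison} compares the two proofs.
The individual devices are classical, and Appendix~\ref{app:related} credits each of them.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.19\textwidth}p{0.39\textwidth}p{0.35\textwidth}@{}}
\toprule
\textbf{Step} & \textbf{ZJR and the results it invokes} & \textbf{This note}\\
\midrule
Approximation & Yarotsky's networks for Sobolev balls & A minimum of cones\\
Complexity & Warren's theorem, pseudo-dimension, covering numbers & A dimension count, used once per layer\\
Sampling error & Localized empirical process bounds & One exponential moment\\
Flow to posterior & Alekseev--Gr\"obner formula, joint $W_2$ bound, transfer to conditionals & Gr\"onwall backward, then forward\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Appendix~\ref{app:proof} carries out every step in the right column.}
\label{tab:comparison}
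\end{table}

\paragraph{Main Contributions}
\begin{enumerate}
\item \textbf{Elementary Proof of Consistency.}
Theorem~\ref{thm:main} contains Theorem~2 of ZJR, for the same estimator and network sizes.
It requires neither Sobolev smoothness of the true velocity nor differentiability of the learned one.

\item \textbf{A Pathwise Error Bound.}
Theorem~\ref{thm:path} controls each posterior draw.
It replaces Theorem~1 of ZJR, whose constant is too small (Appendix~\ref{app:constant}).

\item \textbf{Credible Sets and Ranks.}
The two inferential results of ZJR follow in a few lines, without monotonicity (Corollary~\ref{cor:inference}).
\end{enumerate}

\section{METHODOLOGY}\label{sec:method}

This section fixes the setting of ZJR.
Some conventions appear in their proofs and not in their theorem statements.
We make these explicit and trace them in Appendix~\ref{app:conventions}.

\subsection{Flow Matching as Least Squares}

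Write $x=(y,\theta)\in\mathcal X=\Y\times\Theta\subset\R^{n}\times\R^{d}$, with the Euclidean norm $\|\cdot\|$.
A path of laws $p_t$, $t\in[0,1]$, joins a source $p_0=p_0^{\Y}\otimes p_0^{\Theta}$ to the joint law $p_1$ of data and parameter.
The set $\Y$ is the support of the data marginal $\pi_Y$.

A training example is $Z=(\xi,U)$.
Here $\xi=(t,x)$, with $t$ uniform and $x\sim p_t$, and $U$ is the conditional velocity, with $\E\|U\|^2<\infty$.
For straight paths, $U$ is the difference of the two endpoints.
The true velocity is $v(\xi)=v_t(x)=\E[U\mid\xi]$, and its flow $T_t$ carries $p_0$ to $p_t$.
For a field $h$ put $\ell_h(Z)=\|h(\xi)-U\|^2$. By orthogonality,
\begin{equation}\label{eq:loss}
\LFM(h,v):=\E\|h(\xi)-v(\xi)\|^2=\E\ell_h-\E\ell_v .
\end{equation}
When $h$ is fitted to data, these expectations are over a fresh $Z$ only.

Let $\mathcal V_N$ be the fields computed by a given ReLU perceptron architecture whose output coordinates are bounded by a constant $2M$.
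One perceptron may compute all coordinates, or several of equal depth may run side by side.
The weights are unrestricted.
Suppose there are $D_N$ affine layers, at least $H_N$ units in each hidden layer of each perceptron, and $k_N$ parameters in total, with
\begin{equation}\label{eq:size}
H_N\to\infty,\qquad D_N\to\infty,\qquad k_ND_N\log N=o(N).
\end{equation}
ZJR use the networks of \citet[Theorem~1]{farrell2021}, which have depth of order $\log N$ and width of order $N^{\gamma/2}\log^2N$ for a fixed $\gamma\in(0,1)$.
These satisfy \eqref{eq:size}, since $k_ND_N\log N=O(N^{\gamma}\log^7N)$.

Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and let $\P_N$ denote the average over the first $N$.
The estimator is any $\hat v=\hat v^{(N)}\in\mathcal V_N$ with
\begin{equation}\label{eq:erm}
\P_N\ell_{\hat v}\le\inf_{h\in\mathcal V_N}\P_N\ell_h+o(1).
\end{equation}

\subsection{The Block-triangular Sampler}

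In the \emph{block-triangular design}, both fields have a data component that ignores $\theta$:
\[
v_t(y,\theta)=\big(f_t(y),g_t(y,\theta)\big),\qquad
\hat v_t(y,\theta)=\big(\hat f_t(y),\hat g_t(y,\theta)\big).
\]
The perceptrons for $\hat f$ receive only $(t,y)$.
The true flow ends in the map
\[
T_1(y_0,\theta_0)=\big(F(y_0),\,G(F(y_0),\theta_0)\big).
\]
Because $\theta_0$ is independent of $F(y_0)$, the posterior is $\pi_{\theta\mid y^*}=G(y^*,\cdot)_\sharp p_0^\Theta$.
As in ZJR, this formula fixes its version at every $y^*\in\Y$.

To sample, one integrates $\hat f$ backward from $y^*$, and then integrates $\hat g$ forward from $\theta_0$.
The result is the trajectory $\hat x_t=(\hat y_t,\hat\theta_t)$ of $\hat v$ with
\begin{equation}\label{eq:boundary}
\hat y_1=y^*,\qquad \hat\theta_0=\theta_0 .
\end{equation}
The output is $\hat G(y^*,\theta_0)=\hat\theta_1$, and the learned posterior is $\hat\pi_{\theta\mid y^*}=\hat G(y^*,\cdot)_\sharp p_0^\Theta$.

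\section{THEORETICAL GUARANTEE}

We state a deterministic bound for the sampler, then the consistency theorem, and then its consequences for inference.
All proofs are in Appendix~\ref{app:proof}.

\subsection{Pathwise Guarantee}

\begin{assumption}[Smoothness of the True Flow]\label{ass:flow}
The map $(t,x)\mapsto T_t(x)$ is continuously differentiable on $[0,1]\times\mathcal X$.
\end{assumption}

\begin{assumption}[Spatial Lipschitzness]\label{ass:lip}
Each $\hat v_t$ is $L_t$-Lipschitz on $\R^{n+d}$, and $\int_0^1L_t\diff t\le L$ for a finite $L$ that does not depend on $N$.
\end{assumption}

These are Assumptions 1 and 2 of ZJR without the differentiability requirements on $\hat v$ and its flow.
Dropping them matters, since an everywhere differentiable ReLU network is affine.
Define the \emph{residual} of $\hat v$ along the true trajectory from $x$ by
\[
\rho(x)=\int_0^1\big\|\hat v_t(T_t(x))-\partial_tT_t(x)\big\|\diff t .
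\]
Since $\partial_tT_t=v_t\circ T_t$ and $(T_t)_\sharp p_0=p_t$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:residual}
\int\rho^2\diff p_0\le\LFM(\hat v,v).
\end{equation}

\begin{theorem}[Pathwise Sampler Accuracy]\label{thm:path}
In the block-triangular design, under Assumptions \ref{ass:flow} and \ref{ass:lip}, every $(y_0,\theta_0)\in\mathcal X$ satisfies
\begin{equation}\label{eq:path}
\big\|\hat G(F(y_0),\theta_0)-G(F(y_0),\theta_0)\big\|\le(e^{L}+e^{2L})\,\rho(y_0,\theta_0).
\end{equation}
In particular, $\E_{\pi_Y}W_2^2(\hat\pi_{\theta\mid Y},\pi_{\theta\mid Y})\le4e^{4L}\LFM(\hat v,v)$.
\end{theorem}

Each of the sampler's two passes can amplify an error by $e^L$.
Appendix~\ref{app:constant} shows that the exponent $4L$ cannot be replaced by $cL$ for any $c<4$.

\subsection{Consistency of the Sampler}

\begin{assumption}[Boundedness]\label{ass:bounded}
All coordinates of $v$ are bounded by $M$ in absolute value, and all coordinates of $\hat v$ by $2M$.
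The sets $\Y$ and $\Theta$ are compact.
\end{assumption}

Write $K=K_\Y\times K_\Theta$ for the support of $p_0$, and let
\[
\omega_N=\sup_{y^*\in\Y,\ \theta_0\in K_\Theta}\|\hat G(y^*,\theta_0)-G(y^*,\theta_0)\|.
\]

\begin{theorem}[Consistency of Posterior]\label{thm:main}
Let $\hat v$ satisfy \eqref{eq:erm}, with network sizes as in \eqref{eq:size}, and let Assumption~\ref{ass:bounded} hold.
\begin{enumerate}
\item[(a)] With or without the block-triangular design, $\LFM(\hat v,v)\to0$ almost surely.
\item[(b)] In the block-triangular design, if Assumptions \ref{ass:flow} and \ref{ass:lip} also hold, then almost surely
\[
\sup_{y^*\in\Y}W_2(\hat\pi_{\theta\mid y^*},\pi_{\theta\mid y^*})\le\omega_N\to0 .
\]
\end{enumerate}
\end{theorem}

ZJR assume in addition that $v$ lies in a Sobolev ball (their Assumption~4).
Theorem~\ref{thm:main} shows that this is unnecessary.

\subsection{Consequences for Inference}

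Let $p_0^\Theta$ be spherical uniform on the unit ball, so that $\|\theta_0\|$ is uniform on $[0,1]$.
The credible set $\hat C_\tau(y^*)$ and the oracle set $C_\tau(y^*)$ are the images of $\{\|\theta_0\|\le\tau\}$ under $\hat G(y^*,\cdot)$ and $G(y^*,\cdot)$.
The learned rank is $\hat r_{\theta\mid y^*}(\theta)=\|[\hat G(y^*,\cdot)]^{-1}(\theta)\|$.
Write $d_H$ for Hausdorff distance.

\begin{corollary}[Credible Sets and Ranks]\label{cor:inference}
Under the hypotheses of Theorem~\ref{thm:main}(b), for all $y^*\in\Y$ and $\tau,\alpha\in(0,1)$,
\[
d_H\big(\hat C_\tau(y^*),C_\tau(y^*)\big)\le\omega_N,\qquad
\big|\pi_{\theta\mid y^*}\big(\hat r_{\theta\mid y^*}(\theta)>1-\alpha\big)-\alpha\big|\le e^L\omega_N .
\]
\end{corollary}

This gives Corollary~3 and Proposition~4 of ZJR, uniformly in the levels $\tau$ and $\alpha$.

\section{CONCLUDING REMARKS}

Posterior consistency for block-triangular flow matching follows from a crude count of network patterns and a comparison of two trajectories.
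Sharp approximation and localization are needed only for rates.
The proof of ZJR passes through a polynomial rate for the loss. That rate is not part of their theorem, and we do not recover it.

Like the original, our result concerns a minimizer of the empirical loss and exact integration of the flow.
Its block-triangular version also requires a path whose true velocity is block-triangular.
This is a real condition on the coupling of the endpoints, and we do not claim that it holds for the independent coupling in Algorithm~1 of ZJR.

\begin{thebibliography}{99}\small

\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo2023}
M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic interpolants. \emph{ICLR}, 2023.

\bibitem[Altekr\"uger et~al.(2023)]{altekruger2023}
F.~Altekr\"uger, P.~Hagemann, and G.~Steidl. Conditional generative models are provably robust: pointwise guarantees for Bayesian inverse problems. \emph{TMLR}, 2023.

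\bibitem[Baptista et~al.(2024)]{baptista2024}
R.~Baptista, B.~Hosseini, N.~B. Kovachki, and Y.~M. Marzouk. Conditional sampling with monotone GANs: from generative models to likelihood-free inference. \emph{SIAM/ASA J. Uncertainty Quantification}, 12, 2024.

\bibitem[Bartlett et~al.(1998)]{bartlett1998}
P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.

\bibitem[Bartlett et~al.(2019)]{bartlett2019}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.

\bibitem[Basu et~al.(2006)]{basu2006}
S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem[Benton et~al.(2024)]{benton2024}
J.~Benton, G.~Deligiannidis, and A.~Doucet. Error bounds for flow matching methods. \emph{TMLR}, 2024.

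\bibitem[Farrell et~al.(2021)]{farrell2021}
M.~H. Farrell, T.~Liang, and S.~Misra. Deep neural networks for estimation and inference. \emph{Econometrica}, 89, 2021.

\bibitem[Gaur et~al.(2026)]{gaur2026}
M.~Gaur, P.~Trivedi, S.~Aeron, A.~S. Bedi, G.~K. Atia, and V.~Aggarwal. Generative modeling with continuous flows: sample complexity of flow matching. arXiv:2611.01559.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Huang et~al.(2026)]{huang2026}
D.~Huang, T.~Li, and J.~Huang. Conditional flow matching: statistical guarantees and stability of generation. arXiv:2612.42058.

\bibitem[Lipman et~al.(2023)]{lipman2023}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. \emph{ICLR}, 2023.

\bibitem[Liu et~al.(2023)]{liu2023}
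X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. \emph{ICLR}, 2023.

\bibitem[Lugosi and Zeger(1995)]{lugosi1995}
G.~Lugosi and K.~Zeger. Nonparametric estimation via empirical risk minimization. \emph{IEEE Trans. Information Theory}, 41, 1995.

\bibitem[McShane(1934)]{mcshane1934}
E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.

\bibitem[Vapnik(1998)]{vapnik1998}
V.~N. Vapnik. \emph{Statistical Learning Theory}. Wiley, 1998.

\bibitem[Vapnik and Chervonenkis(1971)]{vc1971}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 1971.

\bibitem[Warren(1968)]{warren1968}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem[Yarotsky(2017)]{yarotsky2017}
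D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.

\bibitem[Zhai et~al.(2025)]{zhai2025}
P.~S. Zhai, S.~W. Jeong, and V.~Ro\v{c}kov\'a. Conditional flow matching for Bayesian posterior inference. arXiv:2510.09534.

\bibitem[Zhai et~al.(2026)]{zhai2026}
P.~S. Zhai, M.~Pachman, P.~D. Shipley, and J.~Kim. Two-way guidance: simultaneous learning of summary statistics for generative Bayes. arXiv:2610.12850.

\end{thebibliography}

\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{RELATED WORKS}\label{app:related}

\paragraph{Least Squares with Networks.}
Deducing consistency from density and a uniform law of large numbers is the classical sieve argument \citep{lugosi1995,gyorfi2002}.
Our symmetrization is that of \citet{vc1971}, and the reduction of a loss to its level sets follows \citet{vapnik1998}.
The approximant is the extension formula of \citet{mcshane1934}, restricted to finitely many points.

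\paragraph{Sign Patterns.}
Lemma~\ref{lem:signs} is a weak form of the bound of \citet{warren1968}.
Its proof borrows the perturbation by pure powers from the critical point method of real algebraic geometry; see \citet{basu2006}.
Counting layer by layer is due to \citet{bartlett1998}, who also applied it to regression with unbounded weights.

\paragraph{Error Bounds for Flows.}
Forward comparison of a true and a learned flow is standard \citep{albergo2023,benton2024,gaur2026}.
Theorem~\ref{thm:path} adds a backward pass to handle the two-sided condition \eqref{eq:boundary}.
\citet{huang2026} obtain rates for conditional flow matching with the observation held fixed along the flow, and use finite minima of networks to retain Lipschitz control.
Their risks are averaged over the observation, and their analysis uses quantitative approximation and complexity theorems.

\paragraph{Conditional Sampling.}
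The conditioning property of block-triangular maps is treated in general by \citet{baptista2024}.
\citet{zhai2026} apply it to the backward-forward sampler when the joint transport is exact.
Passing from average to pointwise accuracy by equicontinuity appears in \citet{altekruger2023} and in ZJR.
Both apply it to a Wasserstein distance.
We apply it to the residual $\rho$, whose equicontinuity can be read off its definition.

\section{TECHNICAL REMARKS}

\subsection{Conventions Inherited from the Original Proof}\label{app:conventions}

\paragraph{Estimator and Domain.}
The proof of Theorem~2 in ZJR defines $\hat v$ by empirical least squares and applies the theorem of \citet{farrell2021} to each of the $n+d$ coordinates.
This determines the network sizes and imposes the bounds on all coordinates.
It also needs bounded $U$, where we need only a second moment.
The same proof takes $\Y$ to be the support of $\pi_Y$.
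The product source underlies their identity $\pi_{\theta\mid y^*}=G(y^*,\cdot)_\sharp p_0^\Theta$.

\paragraph{Triangularity of the True Field.}
ZJR use this at the start of their proof of Theorem~1.
It is also forced by the conclusion.
If $\hat v$ is block-triangular and $v^\Y$ denotes the data component of $v$, then $\LFM(\hat v,v)\ge\E\|v^\Y-\E[v^\Y\mid t,y]\|^2$.
So the loss can tend to zero only if $v^\Y$ is almost surely a function of $(t,y)$.
This holds, for example, for paths that keep $y$ fixed.

\paragraph{Uniformity of the Lipschitz Bound.}
ZJR treat $L$ as a constant when $N\to\infty$, and some such control is necessary.
Take $n=d=M=1$, $U=0$, and $p_t$ uniform on $[0,1]^2$.
Let $\hat f=0$, and let $\hat g$ be a tent function of $y$ of height one, supported in $[0,1]$ and vanishing at all sampled values of $y$.
The empirical loss is zero, yet the $W_2$ error at the peak is one for every $N$.

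\subsection{The Constant in the Averaged Bound}\label{app:constant}

Theorem~1 of ZJR asserts $\E_{\pi_Y}W_2^2\le2Le^{2L}\LFM$ under their Assumptions 1 and 2.
The following example contradicts this.
Take $\Y=\Theta=\R$, a standard Gaussian source, $\lambda,\varepsilon>0$, and
\[
\hat v(y,\theta)=(-\lambda y,\ y+\lambda\theta),\qquad v=\hat v+(\varepsilon,0),
\]
with the trajectories of $v$ as conditional paths.
Both fields are smooth, $\LFM=\varepsilon^2$, and we may take $L=\lambda+1$.

Compare the trajectories of $\hat v$ and $v$ that satisfy the same conditions \eqref{eq:boundary}.
Their difference $(a,b)$ solves $a'=-\lambda a-\varepsilon$ and $b'=a+\lambda b$, with $a(1)=b(0)=0$. Hence
\[
a(t)=\frac{\varepsilon}{\lambda}\big(e^{\lambda(1-t)}-1\big),\qquad
b(1)=\int_0^1e^{\lambda(1-t)}a(t)\diff t=\frac{\varepsilon(e^\lambda-1)^2}{2\lambda^2}.
\]
Every learned posterior is the true one translated by $b(1)$, so $W_2^2=\varepsilon^2(e^\lambda-1)^4/(4\lambda^4)$.
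For $\lambda=9$ this exceeds $10^{11}\varepsilon^2$, whereas $2Le^{2L}<10^{10}$.
As $\lambda\to\infty$ it equals $e^{(4-o(1))L}\varepsilon^2$.

The original argument treats $\hat G$ as $L$-Lipschitz in $y$, but here its slope is $(e^{2\lambda}-1)/(2\lambda)$.
The value of the constant does not affect the truth of the consistency theorem.

\section{PROOFS OF THE RESULTS IN SECTION 3}\label{app:proof}

\subsection{Proof of Theorem \ref{thm:path}}

Let $x_t=(y_t,\theta_t)=T_t(y_0,\theta_0)$ and $\rho=\rho(y_0,\theta_0)$.
Let $\hat x_t$ be the trajectory \eqref{eq:boundary} with $y^*=y_1=F(y_0)$.
The data components agree at time one, and $\hat f_t$ is an $L_t$-Lipschitz function of $y$ alone. Therefore
\[
\|\hat y_t-y_t\|\le\rho+\int_t^1L_s\|\hat y_s-y_s\|\diff s .
\]
Gr\"onwall's inequality, run backward, gives $\|\hat y_0-y_0\|\le e^L\rho$.
The parameter components agree at time zero, so $\|\hat x_0-x_0\|\le e^L\rho$ and
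\[
\|\hat x_t-x_t\|\le e^L\rho+\rho+\int_0^tL_s\|\hat x_s-x_s\|\diff s .
\]
Gr\"onwall's inequality, run forward, gives $\|\hat\theta_1-\theta_1\|\le e^L(e^L+1)\rho$. This is \eqref{eq:path}.

For the averaged bound, couple the two posteriors through a common $\theta_0$, square \eqref{eq:path}, integrate against $p_0$, and use \eqref{eq:residual}. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

\begin{lemma}[Counting Signs]\label{lem:signs}
Let $P_1,\dots,P_m$ be real polynomials in $q$ variables whose degrees sum to at most an integer $b$.
Then the pattern $(\mathbf 1\{P_j(w)>0\})_{j\le m}$ takes at most $(2b+1)^q$ values as $w$ ranges over $\R^q$.
\end{lemma}

\begin{proof}
Choose one witness point for each pattern.
Subtract a small positive constant from every $P_j$, so that the witnesses keep their patterns and no $P_j$ vanishes at a witness.
Choose $\epsilon>0$ so small that
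\[
Q(w)=\prod_{j}P_j(w)^2-\epsilon\sum_{i=1}^q w_i^{2b+2}
\]
is positive at every witness. Note that $Q(w)\to-\infty$ as $\|w\|\to\infty$.

For a witness $w^*$, maximize $Q$ over the closed set $\{w: P_j(w)P_j(w^*)\ge0\text{ for all }j\}$.
The maximum is positive, so no $P_j$ vanishes at a maximizer.
A maximizer is therefore an interior point, hence a critical point of $Q$, and it has the pattern of $w^*$.
We obtain a finite set $C$ of critical points, one for each pattern.

On $C$, the equation $\partial_iQ=0$ expresses $w_i^{2b+1}$ as a polynomial of smaller total degree.
By induction on total degree, every polynomial agrees on $C$ with one of degree at most $2b$ in each variable.
These form a space of dimension $(2b+1)^q$.
Every function on a finite set is the restriction of a polynomial, so $|C|\le(2b+1)^q$.
\end{proof}

Write $k=k_N$ and $D=D_N$, and let $\ell_w$ be the loss of the network with parameters $w\in\R^k$.
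Let $\mathcal A_N$ be the countable family of sets $\{z:\ell_w(z)>s\}$ with $(w,s)\in\mathbb Q^{k+1}$.

\paragraph{Step 1: the networks produce few patterns.}
Fix points $z_1,\dots,z_{2N}$.
Reveal, one layer at a time, which hidden units are active at which points.
Once this is fixed for the layers before layer $j$, the inputs to the units of layer $j$ are at most $2Nk$ fixed polynomials in $w$, each of degree at most $j$.
Once it is fixed for all $D-1$ hidden layers, the numbers $\ell_w(z_i)-s$ are $2N$ fixed polynomials in $(w,s)$, each of degree at most $2D$.
In each of these $D$ rounds, Lemma~\ref{lem:signs} applies with $q=k+1$ and $b=4NkD$.
So $\mathcal A_N$ cuts out at most
\[
\Pi_N=(8NkD+1)^{(k+1)D}
\]
subsets of the $2N$ points. By \eqref{eq:size}, $\Pi_N=e^{o(N)}$.

\paragraph{Step 2: a uniform law.}
Let $\Delta_N=\sup_{A\in\mathcal A_N}\{\P(Z\in A)-\P_N(A)\}$, which is nonnegative, and fix $\delta>0$.
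Take an independent second sample $Z_i'$ and independent uniform signs $\sigma_i$.
Jensen's inequality and the symmetry between $Z_i$ and $Z_i'$ give
\[
\E e^{\delta N\Delta_N}
\le\E\sup_{A\in\mathcal A_N}\exp\Big(\delta\sum_{i\le N}\sigma_i\big[\mathbf 1_A(Z_i')-\mathbf 1_A(Z_i)\big]\Big)
\le\Pi_N(\cosh\delta)^N\le\Pi_Ne^{N\delta^2/2}.
\]
For the middle inequality, condition on both samples and bound the supremum by the sum over the at most $\Pi_N$ patterns.
By Markov's inequality, $\P(\Delta_N>\delta)\le\Pi_Ne^{-N\delta^2/2}$, which is summable.
By Borel--Cantelli, $\Delta_N\to0$ almost surely.

For rational $w$, the inequality $\P(\ell_w>s)\le\P_N(\ell_w>s)+\Delta_N$ extends to all real $s$ by right-continuity.
Integrating it over $s\in[0,B]$ gives $\E\min(\ell_w,B)\le\P_N\ell_w+B\Delta_N$, and this extends to all $w$ by continuity.
Every $h\in\mathcal V_N$ has $\ell_h\le\bar\ell:=(2M\sqrt{n+d}+\|U\|)^2$, and $\bar\ell$ is integrable.
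Therefore, for every $B>0$,
\begin{equation}\label{eq:ulln}
\E\ell_{\hat v}\le\P_N\ell_{\hat v}+B\Delta_N+\E(\bar\ell-B)_+ .
\end{equation}

\paragraph{Step 3: one good network.}
We claim that for each $\eta>0$ there is a fixed field $h$, lying in $\mathcal V_N$ for all large $N$, with $\LFM(h,v)\le\eta$.

Consider one coordinate of $v$ as a function of the input $\zeta$ of its perceptron, so that $\zeta=(t,y)$ or $\zeta=(t,y,\theta)$.
Bounded Lipschitz functions are dense in $L^2$ of the law of $\zeta$, and clipping to $[-M,M]$ does not increase the error.
It thus suffices to approximate a function $\phi$ with $|\phi|\le M$ that is $\Lambda$-Lipschitz for $\|\cdot\|_1$.
Take a dense sequence $(\zeta_j)$ and put
\[
\phi_J(\zeta)=\min\Big\{M,\ \min_{j\le J}\big[\phi(\zeta_j)+\Lambda\|\zeta-\zeta_j\|_1\big]\Big\}.
\]
Then $|\phi_J|\le M$ and $0\le\phi_J(\zeta)-\phi(\zeta)\le2\Lambda\min_{j\le J}\|\zeta-\zeta_j\|_1$.
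So $\phi_J\to\phi$ in $L^2$ by bounded convergence.
The identities
\[
a=a_+-(-a)_+,\qquad |a|=a_++(-a)_+,\qquad \min(a,a')=a-(a-a')_+
\]
show that $\phi_J$ is a ReLU perceptron.
With idle units and identity layers added, one such perceptron per coordinate fits into every sufficiently wide and deep architecture.
This proves the claim.

\paragraph{Step 4: conclusion.}
For this $h$, \eqref{eq:erm} and the strong law of large numbers give $\limsup_N\P_N\ell_{\hat v}\le\E\ell_h$ almost surely.
In \eqref{eq:ulln}, let $N\to\infty$ and then $B\to\infty$, to get $\limsup_N\E\ell_{\hat v}\le\E\ell_h$.
By \eqref{eq:loss}, $\limsup_N\LFM(\hat v,v)\le\eta$ almost surely.
Now let $\eta\to0$ along a sequence. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Fix $\eta>0$.
Both $T_t(x)$ and $\partial_tT_t(x)$ are uniformly continuous on the compact set $[0,1]\times K$.
So we can cover $K$ by finitely many nonempty relatively open sets, on each of which both vary by at most $\eta$ for every fixed $t$.
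By Assumption~\ref{ass:lip}, $\rho$ varies by at most $(L+1)\eta$ on each of these sets.
Since $K$ is the support of $p_0$, they all have $p_0$-mass at least some $c>0$, which does not depend on $N$.
Averaging $\rho$ over each set and using \eqref{eq:residual} gives
\[
\sup_K\rho\le(L+1)\eta+\sqrt{\LFM(\hat v,v)/c}\,.
\]
By part (a), $\sup_K\rho\to0$ almost surely.

The set $F(K_\Y)$ is compact and has full $\pi_Y$-measure, so it contains $\Y$.
Hence \eqref{eq:path} yields $\omega_N\le(e^L+e^{2L})\sup_K\rho\to0$.
Coupling through a common $\theta_0$ gives $W_2(\hat\pi_{\theta\mid y^*},\pi_{\theta\mid y^*})\le\omega_N$ for every $y^*\in\Y$. \qed

\subsection{Proof of Corollary \ref{cor:inference}}

The two sets are images of the same ball under maps that differ by at most $\omega_N$. This gives the first bound.

The map $\hat G(y^*,\cdot)$ is the time-one flow of the $L_t$-Lipschitz field $\hat g_t(\hat y_t,\cdot)$.
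It is therefore a bijection of $\R^d$, and its inverse is $e^L$-Lipschitz by Gr\"onwall's inequality.
For a posterior draw $\theta=G(y^*,\theta_0)$, it follows that
\[
\big|\hat r_{\theta\mid y^*}(\theta)-\|\theta_0\|\big|\le e^L\|\theta-\hat G(y^*,\theta_0)\|\le e^L\omega_N .
\]
Since $\|\theta_0\|$ is uniform on $[0,1]$, the second bound follows. \qed

\end{document}
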